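\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Limits of Dominant-Strategy Stability in Dynamic Matching with Moral Hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahuja and van der Schaar match $N$ patient workers to $N$ tasks by a mechanism with dominant strategies. It is long-run stable if more productive workers have lower costs and higher effort limits. Their proof uses quadratic pay and quadratic costs. We ask what survives when pay is the $q$th power of output and cost is the $p$th power of effort, with $p>q\ge1$. Consider deterministic dominant-strategy mechanisms that staff every task and eventually fix the matching. Even under the assumption above, none can guarantee stability within a factor smaller than $(p/q)^{1/(p-q)}$, which is $2$ for linear pay and quadratic costs. Their mechanism attains this factor when effort is continuous, and up to rounding on an effort grid. Without the assumption, no finite factor can be guaranteed. On unrestricted markets with an effort grid, exact pairwise stability is achievable in dominant strategies if and only if the planner may lay off $N-1$ of the $N$ workers. Necessity holds even for mechanisms that randomize or rotate workers forever. In ex post equilibrium, no layoffs are needed.
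\end{abstract}

\section{Introduction}

\textbf{Motivation.}
A worker who has lost a desirable task can try to win it by offering to work harder than its current holder. A stable assignment must leave no room for such offers. It may therefore require the holder to work harder than she would choose. If pay rules are fixed, the planner can enforce this only by threatening to take the task away. But the task then passes to another worker, who has a reason to provoke the holder's failure.

Ahuja and van der Schaar \cite{AS} study dynamic matching with fixed pay rules and hidden effort. Their FILI (``first impression is the last impression'') mechanism tries each worker on each task and then applies the Gale--Shapley (G-S) algorithm \cite{GS}. They prove that it has dominant strategies, and that it is long-run stable when productivity, costs and effort limits are aligned. In their main model both pay and cost are quadratic. A worker who works at all then works as hard as she can, so the offers above never arise. The Appendix of \cite{AS} states, without a separate proof, that stability carries over to increasing pay rules and convex costs. We show that this extension fails, and that no other mechanism in their class repairs it.

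\textbf{Problem overview and contributions.}
Let pay be proportional to (output)$^q$ and cost to (effort)$^p$, where $p>q\ge1$. This includes the linear pay used in the experiments of \cite{AS}. Call an outcome $\lambda$-stable if no worker and client can both gain a factor greater than $\lambda$ by leaving together. Put
\[
\Lambda=(p/q)^{1/(p-q)}.
\]
Our first two results concern the class in \cite{AS}: deterministic mechanisms that staff every task and eventually fix the matching. All four results hold for every $N\ge2$.

a. Under the alignment assumption, no such mechanism with dominant strategies guarantees a factor below $\Lambda$. FILI guarantees $\Lambda$, up to rounding on the effort grid (Theorem~\ref{t1}).

b. Without alignment, no such mechanism with dominant strategies guarantees any finite factor (Theorem~\ref{t2}).

c. Let the planner also randomize, rotate workers forever, and lay them off. On unrestricted markets with an effort grid, dominance and exact stability are compatible precisely when $N-1$ layoffs are allowed (Theorem~\ref{t3}).

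d. On those markets, exact stability is attainable in ex post equilibrium without layoffs (Theorem~\ref{t4}).

The lower bounds are the main contribution. The matching positive results adapt known tools.

\textbf{Prior work.}
When the terms of a match are enforceable, stability is compatible with dominant strategies for one side \cite{DG,HM}. Effort levels could serve as those terms, as in Akerlof's rat race \cite{Ak}. Our lower bounds show that this compatibility is lost when the terms must be enforced by reassignment.

Garrido-Lucero and Laraki \cite{GL} study stability when matched partners play a game. Liu \cite{Liu} and Liu, Wang and Zhang \cite{LWZ} sustain matchings through the threat of worse future matchings. These works concern the existence of stable or self-enforcing outcomes, whereas ours concerns reaching them when costs are private.

The closest incentive problem we know arises in auctions where a defaulting winner is replaced by the runner-up. Engelmann et al.\ \cite{EFKV} analyze bidding under that rule. Our bounds apply to whole classes of dynamic mechanisms. One step derives a property resembling non-bossiness \cite{SS} from dominance alone, and another is a discrete envelope argument in the manner of \cite{My}. We know of no earlier lower bound on the stability factor of dominant-strategy mechanisms in this model.

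\section{Dynamic matching mechanism design}

\subsection{Model and problem formulation}

\textbf{Tasks, workers and payments.}
There are $N\ge2$ workers and $N$ clients, and each client owns one task. The task qualities $g(x)>0$ are distinct. On task $x$, worker $i$ has productivity $F(i,x)>0$, cost coefficient $C(i,x)>0$ and effort limit $e^{\max}_{ix}>0$. Different workers have different productivities on a task. Her effort $e$ lies in $\{0,\delta,\dots,e^{\max}_{ix}\}$. We also allow $\delta=0$, meaning the interval $[0,e^{\max}_{ix}]$.

Her output is $w=F(i,x)e$. The stage utilities of the worker and the client are
\[
\alpha g(x)w^q-C(i,x)e^p
\qquad\text{and}\qquad
g(x)\varphi(w),\quad \varphi(w)=w-\alpha w^q .
\]
We fix $p>q\ge1$ and $\alpha>0$, with $\alpha<1$ if $q=1$. As in \cite{AS}, we consider markets in which $\varphi$ is increasing up to the largest feasible output, and the planner knows an upper bound on the effort limits.

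\textbf{Dynamic matching mechanisms.}
In each slot $t=0,1,\dots$ the planner assigns tasks and may send private messages. Each worker then chooses an effort and a private report. The planner sees outputs, revenues and reports. A worker sees only her own tasks, messages, actions, outputs, pay and costs.

A mechanism is \emph{long-term} if it is deterministic and its assignment is eventually constant in every play. It uses \emph{at most $k$ layoffs} if, in every slot of every play, at most $k$ workers are unassigned. Unassigned workers and tasks have zero output and utility. The mechanisms of \cite{AS} are long-term and use no layoffs.

\textbf{Long-run utilities.}
For a bounded process $X_t$, write
\[
\av{X}=\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E X_t .
\]
Limits are taken along a fixed free ultrafilter. Thus $\av{\cdot}$ is always defined, is linear, and equals the ordinary limit when that exists. The utilities $U_i$ of worker $i$ and $V_x$ of client $x$ are these averages of their stage utilities.

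\textbf{Strategies and knowledge.}
A mechanism prescribes a pure strategy to each worker. It is \emph{dominant} on a class of markets if, in each of them, every prescribed strategy is optimal against all strategies of the other workers. The prescribed strategies form an \emph{ex post equilibrium} if, in each market, each is optimal against the other prescribed strategies.

In the positive results, workers learn their productivities and costs by working. The lower bounds hold even if each worker knows her own costs at the start and every parameter other than costs is public.

\subsubsection{Long-run stability of matching}

\begin{definition}
Let $\lambda\ge1$. An outcome is \emph{$\lambda$-stable} if there are no worker $i$, client $y$ and sequence of efforts by $i$ on $y$ that give them long-run utilities $\hat U>\lambda U_i$ and $\hat V>\lambda V_y$. It is \emph{stable} if it is $1$-stable. A mechanism has either property if the outcome of its prescribed strategies does.
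\end{definition}

The long-run coalitional stability of \cite{AS} excludes all these deviations for $\lambda=1$, so our impossibility results apply to it. We use two assumptions from that paper, only where stated.

\begin{assumption}\label{a1}
\textbf{Alignment.} For all $i,k,x$,
\[
F(i,x)>F(k,x)\iff C(i,x)<C(k,x)\iff e^{\max}_{ix}>e^{\max}_{kx}.
\]
\end{assumption}

\begin{assumption}\label{a2}
\textbf{Homogeneous tasks.} The values $F(i,x)$, $C(i,x)$ and $e^{\max}_{ix}$ do not depend on $x$.
\end{assumption}

\subsection{Limits of long-term mechanisms}

FILI assigns each worker to each task once and collects the workers' rankings. Each task ranks the workers by their observed outputs. The worker-proposing G-S matching is then kept forever. The prescribed strategy is to exert full effort in the trials, rank tasks by the best stage utility they offer, and afterwards choose an effort that maximizes stage utility.

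\begin{theorem}\label{t1}
\textbf{The optimal stability factor.} Let $\delta\ge0$.
\begin{enumerate}
\item If $1\le\lambda<\Lambda$, no long-term mechanism without layoffs is dominant and $\lambda$-stable on all markets satisfying Assumptions~\ref{a1} and~\ref{a2}.
\item Under Assumption~\ref{a1}, FILI is dominant and $\Lambda(1+\delta/e_*)$-stable. Here $e_*$ is the least positive effort exerted in the final matching, or $\infty$ if there is none.
\end{enumerate}
In particular, for continuous effort the best factor under Assumption~\ref{a1} is exactly $\Lambda$.
\end{theorem}

All proofs appear in the Appendix. For quadratic pay, $\Lambda$ tends to $\exp(1/2)\approx1.65$ as $p\downarrow2$. At $p=2$ the factor is $1$ by \cite[Theorem 2]{AS}. An arbitrarily small increase in the cost exponent therefore causes a jump in the best possible guarantee.

\textbf{Why the holder cannot be pressed.}
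Suppose the holder of a good task is asked for extra output when her rival reports a low cost. If she refuses, the task must pass to the rival. Now consider a holder who refuses exactly when she is asked for that much. Against her, a high-cost rival gains by claiming a low cost. Dominance therefore forces the demand to be independent of the rival's report. It must then be made even when the rival is weak, and the holder evades it by overstating her own cost.

Assumption~\ref{a1} lets the planner infer the order of the costs from observed outputs. Without it, the same obstacle prevents the planner from selecting even roughly the right workers.

\begin{theorem}\label{t2}
\textbf{No finite factor without alignment.} For any $\delta\ge0$ and $\lambda\ge1$, no long-term mechanism without layoffs is dominant and $\lambda$-stable on all markets satisfying Assumption~\ref{a2}.
\end{theorem}

\subsection{Proposed mechanism and its properties}\label{mech}

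The planner could avoid rewarding the rival by leaving a task idle. The following mechanism, for $\delta>0$, has one version that does so and one that does not.

\begin{enumerate}
\item \textbf{Assessment phase.} A fixed schedule gives each worker enough slots on each task to try every effort level.
\item \textbf{Reporting phase.} For each task, each worker submits a table of outputs and claimed stage utilities. It must contain $(0,0)$, and it may list a positive output only if she produced it on that task. An invalid table is replaced by $\{(0,0)\}$.
\item \textbf{Operational phase.} Deferred acceptance with contracts determines a matching $\mu$ and a schedule of required outputs for each worker (Section~\ref{pos}). It also determines a fallback task $x_i$ for each worker $i$, independent of her report. At least one worker has $\mu(i)=x_i$. Workers are told their required outputs, and a worker \emph{defaults} if she departs from them.
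\end{enumerate}

In the \emph{layoff version}, the first worker in index order with $\mu(i)=x_i$ keeps her task whatever she does. Any other worker who defaults is laid off forever, and her task stays idle.

In the \emph{swap version}, the first worker $i$ to default, with ties broken by index, exchanges tasks with the holder of $x_i$. The matching never changes again.

Each worker is prescribed to try every effort level, report her full true tables, and comply. After a swap she maximizes her stage utility.

\begin{theorem}\label{t3}
\textbf{Exactly $N-1$ layoffs are needed.}
\begin{enumerate}
\item For $\delta\ge0$, there is a $\lambda>1$ such that no mechanism with at most $N-2$ layoffs is dominant and $\lambda$-stable on all markets satisfying Assumption~\ref{a2}. This includes randomized mechanisms and mechanisms whose matching never settles. The factor $\lambda$ may depend on $N$, $p$ and $q$.
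\item For $\delta>0$, the layoff version is long-term, uses at most $N-1$ layoffs, and is dominant and stable on all markets.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t4}
\textbf{Stability in ex post equilibrium.} For $\delta>0$, the swap version is long-term and uses no layoffs. On all markets, its prescribed strategies form an ex post equilibrium with a stable outcome.
\end{theorem}

\section{Numerical Example}

Let $q=1$, $p=2$, $\alpha=1/2$ and $\delta=1$, with task qualities $2$ and $20$. The parameters $(F,C,e^{\max})$ are $(10,10,10)$ for worker 1 and $(11,9,11)$ for worker 2. Both assumptions hold.

FILI gives the better task to worker 2. She maximizes $110e-9e^2$ at $e=6$, and her client earns $660$. Worker 1 earns $0$ on the other task. By exerting effort $9$ on the better task she would earn $90$, and its client would earn $900$. Thus FILI is not stable with linear pay.

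\section{Extensions}

\textbf{Other payments and costs.}
The proofs of Theorem~\ref{t3}(2) and Theorem~\ref{t4} do not use the power form. They apply to any pay $g(x)\beta(w)$ and cost $C(i,x)c(e)$ on an effort grid, provided $\beta(0)=c(0)=0$ and $\varphi(w)=w-\beta(w)\ge0$ on feasible outputs.

\textbf{Remaining questions.}
We do not determine the best factor for randomized or rotating mechanisms. The markets used for Theorem~\ref{t3}(1) need not satisfy Assumption~\ref{a1}, so fewer layoffs may suffice under that assumption. Our positive results do not address joint manipulation by several workers or computational efficiency.

\section{Conclusion}

The exact stability result of \cite{AS} depends on workers choosing extreme efforts. When the cost exponent exceeds the pay exponent, FILI is only approximately stable. Under alignment and with continuous effort, however, no dominant long-term mechanism without layoffs has a better guarantee. On an effort grid, exact stability on all markets can be recovered in ex post equilibrium. Recovering it in dominant strategies requires the power to close all tasks but one.

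\section{Appendix}

\subsection{Test markets}

Put $r=p-q$ and $h(s)=s^q-s^p$. The function $h$ increases strictly on $[0,1/\Lambda]$. It is strictly decreasing and strictly concave on $[1/\Lambda,\infty)$, and $h(1)=0$. Its maximum is
\[
M=h(1/\Lambda)=(r/q)\Lambda^{-p}.
\]
For $z>0$ define
\[
u_z(w,g)=gw^q-z^{-r}w^p,\qquad
\psi_z(v)=\max_{w\ge v}u_z(w,1)=z^q\,h\big(\max\{v/z,1/\Lambda\}\big).
\]
The function $\psi_z$ is continuous, concave and nonincreasing. It is positive on $[0,z)$ and negative beyond $z$.

Fix a finite set $Z\subset(0,\infty)$ of \emph{types} and a number $\bar w\ge\max Z+2$. For small $\varepsilon>0$, we build markets satisfying Assumption~\ref{a2} as follows.

\begin{itemize}
\item One \emph{bad} task has quality $\varepsilon$. The other $N-1$ tasks are \emph{good}, with distinct qualities in $(1-\varepsilon,1]$.
\item Output is measured in a unit $\omega$. We take $\omega$ so small that $\varphi$ is increasing on $[0,\omega\bar w]$ and satisfies $\varphi(s)\ge(1-\varepsilon)\varphi'(0)s$ there.
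\item We choose $F(1)<\dots<F(N)$ and $e_1^{\max}<\dots<e_N^{\max}$ so that each worker's feasible outputs lie in $[0,\bar w]$ and come within $\varepsilon$ of every point of $[0,\bar w-1]$. We also require $(F(N)/F(1))^p<(z'/z)^r$ for all $z<z'$ in $Z$. For any $\delta$, small and nearly equal productivities allow this.
\item Worker $i$ has type $z_i\in Z$ if $C(i)=\alpha F(i)^p(\omega z_i)^{-r}$.
\end{itemize}

Only costs vary with the type profile. Assumption~\ref{a1} holds whenever $z_1<\dots<z_N$.

Divide workers' utilities by $\alpha\omega^q$ and clients' utilities by $\omega\varphi'(0)$. A worker of type $z$ then has stage utility $u_z(w,g)$. The client of a good task has stage utility between $(1-\varepsilon)^2w$ and $w$.

Throughout, $\varepsilon$ is chosen last, and $o(1)$ denotes a quantity tending to zero with $\varepsilon$. A worker who is idle or on the bad task gets at most $\varepsilon\bar w^q=o(1)$. Let $\rho_i(z)$ be a feasible output of worker $i$ nearest to $z/\Lambda$. On any good task it gives type $z$ at least
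\[
u_z(\rho_i(z),1-\varepsilon)=Mz^q-o(1).
\]

Write $\sigma_i(z)$ for the strategy prescribed to worker $i$ of type $z$. Her observed costs are determined by her type and actions, so we omit them from histories. Every type can then use every strategy. The \emph{play at a profile} is the play of its prescribed strategies, and $w_i$ denotes worker $i$'s output process.

\begin{lemma}\label{basic}
Suppose a mechanism is dominant on a family of profiles.
\begin{enumerate}
\item At each profile, $0\le U_i\le\psi_{z_i}(\av{w_i})$. Hence $U_i\le Mz_i^q$ and $\av{w_i}\le z_i$.
\item Suppose profiles $P,P'$ differ only in worker $i$'s type, which is $z$ in $P$ and $z'$ in $P'$. Then
\[
U_i(P')\ge U_i(P)+\big(z^{-r}-(z')^{-r}\big)\av{w_i^p}_P ,
\]
where $\av{w_i}_P^p\le\av{w_i^p}_P\le\bar w^p$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Zero effort guarantees utility zero. Since $u_z(w,g)\le\psi_z(w)$, Jensen's inequality gives the upper bound in (1). The right side of the display in (2) is what type $z'$ earns by using $\sigma_i(z)$. The lower bound on $\av{w_i^p}$ is again Jensen's inequality.
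\end{IEEEproof}

\subsection{Three lemmas on long-term mechanisms}

In this subsection the mechanism is long-term, uses no layoffs, and is dominant and $\lambda$-stable on a family of profiles. The \emph{loser} of a play is the worker who ends on the bad task.

\begin{lemma}\label{press}
If $j$ is the loser at a profile, every $i\ne j$ has $\av{w_i}\ge z_j/\lambda-o(1)$. For small $\varepsilon$, it follows that $z_j\le\lambda z_i$.
\end{lemma}

\begin{IEEEproof}
Fix $\gamma\in(0,z_j)$ and let $y$ be $i$'s final task. By producing within $\varepsilon$ of $z_j-\gamma$ on $y$, worker $j$ earns an amount bounded away from zero. This exceeds $\lambda U_j=o(1)$. Hence $\lambda$-stability requires
\[
(1-\varepsilon)^2(z_j-\gamma-\varepsilon)\le\lambda V_y\le\lambda\av{w_i}.
\]
Since $\gamma$ is arbitrary, the first claim follows. The second follows from $\av{w_i}\le z_i$ and the finiteness of $Z$.
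\end{IEEEproof}

Call worker 2, of type $a$, \emph{strained} at a profile if $U_2<u_a(\rho_2(a),1-\varepsilon)$. She would then gain by producing $\rho_2(a)$ if she could do so on a good task forever.

\begin{lemma}\label{walk}
Let $\varepsilon$ be small. Suppose profiles $P,P'$ differ only in worker 1's type, and worker 1 is the loser at both. If worker 2 is strained at $P$, her entire history is the same at $P$ and $P'$.
\end{lemma}

\begin{IEEEproof}
Let worker 1 have type $b$ in $P$ and $b'$ in $P'$, and let worker 2 have type $a$. Suppose the histories differ. Choose $T$ so that they differ before slot $T$, and so that the matching at $P$ is constant from $T$ on. Workers $3,\dots,N$ keep their prescribed strategies. Define two other strategies.

\begin{itemize}
\item Strategy $s_2$ follows $\sigma_2(a)$, with one exception. If worker 2's history before $T$ is her history at $P$, she produces $\rho_2(a)$ in every slot from $T$ on.
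\item Strategy $s_1$ follows $\sigma_1(b)$ until worker 1 is assigned a good task in some slot $t\ge T$. From that slot on, she produces $\rho_1(b')$.
\end{itemize}

Reports after a switch are fixed arbitrarily. The pair $(s_1,\sigma_2(a))$ reproduces the play at $P$, because worker 1 never switches. The pair $(\sigma_1(b'),s_2)$ reproduces the play at $P'$, because worker 2 never switches.

Under $(s_1,s_2)$, play before $T$ is as at $P$, so worker 2 switches. The matching eventually settles, and there is only one bad task. So worker 1 or worker 2 ends on a good task.

If worker 2 does, she earns at least $u_a(\rho_2(a),1-\varepsilon)>U_2(P)$. Then $s_2$ beats $\sigma_2(a)$ against $s_1$.

If worker 1 does, she has switched, and with type $b'$ she earns $M(b')^q-o(1)$. This exceeds $U_1(P')=o(1)$. Then $s_1$ beats $\sigma_1(b')$ against $s_2$.

Both cases contradict dominance.
\end{IEEEproof}

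We now specify the family. Given $S>2$, put
\[
R=2\lambda S,\quad \bar w=2\lambda R+2,\quad b_0=\frac1{2\lambda},\quad
\eta=\min\big\{M,\ (1-2^{-r})(b_0/\lambda)^p\big\}.
\]
Workers $3,\dots,N$ have fixed, strictly increasing types in $(\lambda R,2\lambda R)$. Worker 2's type is either $1$ or a point of a grid $2=a_0<\dots<a_K=R$. The grid contains $S$ and is fine enough that
\begin{equation}\label{mesh}
(a_k^{-r}-a_{k+1}^{-r})\,\bar w^p\le\eta/2\qquad(0\le k<K).
\end{equation}
Worker 1's type lies in a finite subset of $(0,S]$ containing $b_0$.

Write $(a,b)$ for the profile in which worker 2 has type $a$ and worker 1 has type $b$. We require the family to contain every $(a,b_0)$. We also require that if it contains $(a_k,b)$ with $k<K$, then it contains $(a_{k+1},b)$.

\begin{lemma}\label{lose}
For small $\varepsilon$, worker 1 is the loser at every profile $(a_k,b)$ in such a family.
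\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{press}, workers $3,\dots,N$ never lose, and worker 2 does not lose when $a>\lambda b$. So worker 1 loses at every $(a,b_0)$ and every $(R,b)$.

At $(1,b_0)$, Lemma~\ref{press} gives $\av{w_2}\ge b_0/\lambda-o(1)$. Since $a_k\ge2$, Lemma~\ref{basic} yields
\[
U_2(a_k,b_0)\ge\eta-o(1)\qquad\text{for all }k.
\]
The same bound holds at any $(a_k,b)$ where worker 1 loses. Indeed, if worker 2 is not strained there, her utility is at least $Ma_k^q-o(1)$. If she is strained, Lemma~\ref{walk} shows that her utility equals $U_2(a_k,b_0)$.

Now use downward induction on $k$. Suppose $(a_k,b)$ is in the family and worker 1 loses at $(a_{k+1},b)$. Lemma~\ref{basic}(2) and \eqref{mesh} give $U_2(a_k,b)\ge\eta/2-o(1)$. The bad task cannot provide this much, so worker 1 loses at $(a_k,b)$ too.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t1}}

\textbf{Part 1.}
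Suppose such a mechanism exists. As $\lambda<\Lambda$, we can choose $\theta<1<\kappa$ with $\theta/\lambda>\kappa/\Lambda$. Next choose $S>2$ with $\kappa^p(S^q-2^q)>S^q$. As the grid of types is refined,
\[
\Lambda^{-p}\sum_{a_k<S}(a_k^{-r}-a_{k+1}^{-r})\,a_k^p
\ \longrightarrow\ \Lambda^{-p}\int_2^S ra^{q-1}\,da=M(S^q-2^q).
\]
So we can fix a grid satisfying both \eqref{mesh} and
\begin{equation}\label{sum}
\sum_{a_k<S}(a_k^{-r}-a_{k+1}^{-r})(\kappa a_k/\Lambda)^p>MS^q.
\end{equation}
Give worker 1 the types $b_0$ and $\theta a_k$ for $a_k<S$. Take the family of all profiles $(a,b)$ with $b<a$. It meets the requirements of Lemma~\ref{lose}, and its markets satisfy both assumptions.

Let $a_k<S$ and let $\varepsilon$ be small. Worker 1 loses at $(a_k,\theta a_k)$, so Lemma~\ref{press} gives
\[
\av{w_2}\ge\theta a_k/\lambda-o(1)\ge\kappa a_k/\Lambda .
\]
By Lemma~\ref{basic}(1), $U_2\le a_k^qh(\kappa/\Lambda)$. Since $h(\kappa/\Lambda)<M$, worker 2 is strained. Lemma~\ref{walk} now shows that $\av{w_2}\ge\kappa a_k/\Lambda$ also holds at $(a_k,b_0)$. Lemma~\ref{basic}(2) then gives
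\[
U_2(a_{k+1},b_0)-U_2(a_k,b_0)\ge(a_k^{-r}-a_{k+1}^{-r})(\kappa a_k/\Lambda)^p .
\]
Sum over $a_k<S$, and use \eqref{sum} and $U_2(a_0,b_0)\ge0$. We obtain $U_2(S,b_0)>MS^q$, contrary to Lemma~\ref{basic}(1).

\textbf{Part 2.}
Dominance follows as in \cite{AS}. One trial at full effort reveals the coefficients of a worker's stage utility on that task. The other workers' trial outputs and reports do not depend on her play. Her long-run utility is at most her best stage utility on her final task, and the prescribed effort attains it.

Under worker-proposing G-S, a truthful ranking is optimal for any fixed rankings by the tasks \cite{DF,Ro}. Moreover, a truthful worker is never hurt by moving up in those rankings \cite{BS}. So full effort in the trials and a truthful ranking are jointly optimal.

For stability, suppose worker $i$ can earn $\hat U>U_i\ge0$ on task $y$, with mean effort $\bar e$. She ranked $y$ above her own task, so its holder $k\ne i$ had at least her trial output on $y$. By Assumption~\ref{a1}, on this task $k$ has higher productivity, lower cost and a higher effort limit.

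The unconstrained optimal effort of a worker $j$ on $y$ is
\[
e_j^\circ=\left(\frac{q\alpha g(y)F(j,y)^q}{p\,C(j,y)}\right)^{1/r},
\]
so $e_k^\circ>e_i^\circ$. Worker $i$'s stage utility on $y$ is a positive multiple of $h(e/(\Lambda e_i^\circ))$. Since $\hat U>0$ and $h\le\psi_1$, Jensen's inequality gives $\bar e<\Lambda e_i^\circ$.

Let $\hat e$ be the effort that $k$ exerts. It is positive, because any effort profitable for $i$ is feasible and profitable for $k$. Either $\hat e=e^{\max}_{ky}\ge\bar e$, or $\hat e+\delta\ge e_k^\circ$. In both cases $\bar e\le\lambda\hat e$ for $\lambda=\Lambda(1+\delta/e_*)$. Finally, $\varphi$ is increasing and concave with $\varphi(0)=0$, so
\[
\hat V\le g(y)\,\varphi\big(F(i,y)\bar e\big)\le\lambda\,g(y)\,\varphi\big(F(k,y)\hat e\big)=\lambda V_y .
\]
Thus no pair violates $\lambda$-stability. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

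Suppose such a mechanism exists. Take $S=3\lambda$, give worker 1 the types $b_0$ and $3\lambda$, and include all profiles $(a,b)$. By Lemma~\ref{lose}, worker 1 loses at $(2,3\lambda)$. Lemma~\ref{press} then requires $3\lambda\le2\lambda$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t3}, part 1}

Fix $1/\Lambda<\ell<m<1$ and use the test markets with $Z=\{\ell,m,1\}$ and $\bar w=3$. Suppose that for arbitrarily small $\varepsilon$, some mechanism with at most $N-2$ layoffs is dominant and $(1+\varepsilon)$-stable on all profiles.

Let $Q$ be the profile in which every type is $1$. Let $Q_j$ be obtained from $Q$ by changing $j$'s type to $\ell$. We will show that every worker other than $j$ can tell $Q$ from $Q_j$ by her own history, and then use this to contradict dominance.

For a good task $y$, let $w^y$ be its output process and $W_y=\av{w^y}$. Frequencies of slots are measured by $\av{\cdot}$.

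\textbf{Step 1: a consequence of stability.}
At every profile, for every worker $i$ and good task $y$,
\begin{equation}\label{stab}
U_i\ge\psi_{z_i}(W_y)-o(1).
\end{equation}
Otherwise $\psi_{z_i}(W_y)\ge U_i+\gamma$ along a subsequence, for some fixed $\gamma>0$. Then $W_y<z_i$. For a small fixed $\gamma'\in(0,1)$, take a feasible output within $\varepsilon$ of $\max\{W_y,z_i/\Lambda\}+\gamma'$. It gives the worker at least $U_i+\gamma/2-o(1)$ and the client at least $V_y+\gamma'-o(1)$. Utilities are bounded, so this violates $(1+\varepsilon)$-stability.

\textbf{Step 2: outputs concentrate.}
Fix $j$ and consider either $Q$ or $Q_j$. Choose any bijection $y\mapsto i(y)$ from the good tasks to the workers other than $j$. In every slot, the workers' total stage utility plus $(z_j^{-r}-1)w_j^p$ is at most $\sum_yh(w^y)+\varepsilon\bar w^q$. Averaging and rearranging gives
\begin{equation}\label{terms}
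U_j+(z_j^{-r}-1)\av{w_j^p}
+\sum_y\big[U_{i(y)}-\psi_1(W_y)\big]
+\sum_y\big[\psi_1(W_y)-\av{h(w^y)}\big]\le o(1).
\end{equation}
Each term is at least $-o(1)$, by Lemma~\ref{basic}, \eqref{stab} and Jensen's inequality. Hence each term is $o(1)$.

Put $c_y=\max\{W_y,1/\Lambda\}$, and let $G_y$ be the tangent line to $h$ at $c_y$. The function $G_y-h$ is nonnegative on $[0,\bar w]$ and vanishes only at $c_y$. Also $G_y(W_y)=\psi_1(W_y)$, since either $W_y=c_y$ or the line is horizontal. The last terms of \eqref{terms} therefore give $\av{(G_y-h)(w^y)}=o(1)$.

For fixed $\gamma>0$, compactness bounds $(G_y-h)(w)$ away from zero when $|w-c_y|\ge\gamma$, uniformly in $c_y\in[1/\Lambda,\bar w]$. Thus
\begin{equation}\label{conc}
|w^y-c_y|<\gamma\quad\text{with frequency }1-o(1).
\end{equation}
At $Q$ we may choose any $j$, so every $U_i$ is $o(1)$. Then $\psi_1(W_y)=o(1)$, and $c_y=1+o(1)$ for every good $y$. At $Q_j$ we have $U_j=o(1)$, $\av{w_j^p}=o(1)$ and $h(c_y)=U_{i(y)}+o(1)$.

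\textbf{Step 3: the other workers gain at $Q_j$.}
We claim that $U_i(Q_j)$ is bounded away from zero for $i\ne j$ and small $\varepsilon$. Suppose instead that it tends to zero along a subsequence.

Consider the profile obtained from $Q_j$ by changing $i$'s type to $m$. By Lemma~\ref{basic}, both $U_i$ and $\av{w_i}$ are $o(1)$ there. Let $v$ be the least $W_y$ over good tasks at this profile. By \eqref{stab}, $\psi_m(v)\le o(1)$, so $v\ge m-o(1)$.

For $k\notin\{i,j\}$ we have $\psi_1(\av{w_k})\ge U_k\ge\psi_1(v)-o(1)$. Since $\psi_1$ decreases strictly beyond $1/\Lambda$, this gives $\av{w_k}\le v+o(1)$. Also $\av{w_j}\le\ell$ by Lemma~\ref{basic}. Adding up outputs,
\[
(N-1)v\le\sum_k\av{w_k}\le(N-2)v+\ell+o(1).
\]
This contradicts $\ell<m$ and proves the claim.

\textbf{Step 4: telling the profiles apart.}
By Steps 2 and 3, there are fixed $\tau<1$ and $0<\gamma<1/(2\Lambda)$ such that $c_y\le\tau-\gamma$ for all good $y$ at every $Q_j$. Call a slot \emph{light} for a worker if she holds a good task in it and produces at most $\tau$.

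At $Q$, light slots have frequency $o(1)$ for every worker, by \eqref{conc}. At $Q_j$, with frequency $1-o(1)$, every good task has output in $[1/(2\Lambda),\tau]$ while $j$ produces less than $1/(2\Lambda)$. In such a slot the other $N-1$ workers hold the $N-1$ good tasks. The slot is therefore light for all of them.

Choose $T$ so that these finitely many frequencies are within $\varepsilon$ of the corresponding expected frequencies over the first $T$ slots. Let $E_i$ be the event that at most half of the first $T$ slots are light for $i$. Worker $i$ observes whether $E_i$ occurs. By Markov's inequality,
\[
\Pr\nolimits_{Q}(E_i)=1-o(1),\qquad \Pr\nolimits_{Q_j}(E_i)=o(1)\quad(i\ne j).
\]

\textbf{Step 5: a profitable deviation.}
Let $s_i$ follow $\sigma_i(1)$, with one exception. If $E_i$ occurs, then from slot $T$ on worker $i$ produces $\rho_i(\ell)$ on good tasks and zero otherwise, with fixed reports.

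Under $(s_1,\dots,s_N)$, all workers switch with probability $1-o(1)$. At least two tasks are staffed in every slot, so at least one good task is. Hence for some $j$, the event that everyone has switched and $j$ holds a good task has frequency at least $1/N-o(1)$. Stage utilities are bounded. So if $j$ has type $\ell$, then $s_j$ earns at least $M\ell^q/N-o(1)$ against $s_{-j}$.

If she uses $\sigma_j(\ell)$ against $s_{-j}$ instead, play before $T$ is as at $Q_j$. Nobody switches, except on an event of probability $o(1)$. She therefore earns $U_j(Q_j)+o(1)=o(1)$. For small $\varepsilon$, this contradicts dominance. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{t3}, part 2, and Theorem \ref{t4}}\label{pos}

We use the following facts about one-to-one matching with finitely many contracts and strict preferences. Worker-offering deferred acceptance yields a stable allocation, and no worker gains by misreporting her list \cite{HM}. Its outcome, and hence its set of offers, does not depend on the order of offers \cite{HK}. Time-varying effort creates a continuum of contracts, which we handle by the standard device of passing to a limit of finite markets.

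\textbf{The matching and the schedules.}
Let $\bar v_{ix}$ be the largest value of $\varphi$ in worker $i$'s table for task $x$. For $0\le v\le\bar v_{ix}$, let $\Psi_{ix}(v)$ be the largest mean claimed utility over distributions on the table under which $\varphi$ has mean at least $v$. As the value of a linear program, $\Psi_{ix}$ is continuous on this interval, and it is nonincreasing. Since $\varphi\ge0$, the value $\Psi_{ix}(0)$ is the largest utility in the table, and it is nonnegative.

For each integer $n\ge1$, run deferred acceptance as follows. Worker $i$ lists all pairs $(x,v)$ with $v\in\frac1n\mathbb Z\cap[0,\bar v_{ix}]$, in decreasing order of $\Psi_{ix}(v)$ and with fixed tie-breaking. Clients find all offers acceptable and prefer larger $v$, breaking ties by worker index.

Every list contains all pairs $(x,0)$, so no list is exhausted. The result is a perfect matching $\mu^n$ with targets $v_i^n$. If the algorithm is run without $i$, exactly one task $x_i^n$ receives no offer.

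Let $\mu$, $v_i$ and $x_i$ be the limits of these objects along the fixed ultrafilter. Choose a distribution attaining $\Psi_{i\mu(i)}(v_i)$. Worker $i$'s schedule is a deterministic sequence of outputs with that distribution as its limiting frequencies.

\begin{lemma}\label{da}
For all reports, $x_i$ is independent of $i$'s report, and some worker $k$ has $\mu(k)=x_k$. If worker $i$ reports truthfully and $U_i^*=\Psi_{i\mu(i)}(v_i)$, then her true functions $\Psi_{ix}$ satisfy the following.
\begin{enumerate}
\item If another valid report by $i$ yields $(\mu',v')$, then $\Psi_{i\mu'(i)}(v_i')\le U_i^*$.
\item $0\le\Psi_{ix_i}(0)\le U_i^*$.
\item If $y=\mu(k)$ and $v_k<v\le\bar v_{iy}$, then $\Psi_{iy}(v)\le U_i^*$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Independence holds by construction. Fix $n$ and make offers one at a time. The last offer goes to a task that has received no earlier offer, since otherwise a rejected worker would make another. Let $k$ make this last offer. Reordering the offers so that the other workers move first shows that this task is $x_k^n$. There are finitely many workers and tasks, so in the limit $\mu(k)=x_k$ for some $k$.

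For (1), a valid table contains only feasible outputs. Every contract listed under the other report is thus on the true list. Strategy-proofness gives the inequality for each $n$, and continuity gives it in the limit.

For (2), worker $i$ could list $(x_i^n,0)$ first. Letting her move last shows that she would obtain it. Strategy-proofness and passage to the limit give the claim.

If (3) failed, then for some large $n$ we would have $\mu^n=\mu$, $\lfloor nv\rfloor/n>v_k^n$, and
\[
\Psi_{iy}(\lfloor nv\rfloor/n)\ge\Psi_{iy}(v)>\Psi_{i\mu(i)}(v_i^n).
\]
The contract $(y,\lfloor nv\rfloor/n)$ of worker $i$ would block the $n$th allocation.
\end{IEEEproof}

\textbf{Incentives.}
In both versions the matching changes only finitely often. The layoff version never lays off its exempt worker, so it uses at most $N-1$ layoffs.

Before the operational phase, no worker observes anything that depends on another's actions. Once the others' strategies are fixed, their reports are therefore fixed too. Let $U_i^*$ be $i$'s value in Lemma~\ref{da} when she reports truthfully against these reports.

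In the layoff version, the prescribed strategy earns $U_i^*$ whatever the others do. Consider any other strategy, and let $(\mu',v')$ be the resulting matching and targets.
\begin{itemize}
\item If she never defaults, her long-run mean of $\varphi$ is at least $v_i'$. She earns at most $\Psi_{i\mu'(i)}(v_i')\le U_i^*$.
\item If she is laid off, she earns $0\le U_i^*$.
\item If she is exempt, she holds $x_i$ and earns at most $\Psi_{ix_i}(0)\le U_i^*$.
\end{itemize}
So the layoff version is dominant.

In the swap version, suppose the others follow their prescribed strategies. None of them is then the first to default, so the prescribed strategy earns $U_i^*$. A strategy under which $i$ never defaults earns at most $U_i^*$, as above. If she defaults, she holds $x_i$ forever and again earns at most $U_i^*$. This proves ex post equilibrium.

\textbf{Stability.}
Under the prescribed strategies nobody defaults in either version. Hence $U_i=U_i^*$, and $V_y\ge g(y)v_k$ for the holder $k$ of $y$.

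Suppose a sequence of efforts by $i$ on $y$ gives $\hat U>U_i$ and $\hat V>V_y$. Its long-run frequencies form a distribution on $i$'s true table. With $v=\hat V/g(y)$, we get $v_k<v\le\bar v_{iy}$ and $\Psi_{iy}(v)\ge\hat U>U_i^*$. This contradicts Lemma~\ref{da}(3). \hfill$\blacksquare$

\end{document}
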